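# Robust Pure Exploration in Linear Bandits from a Single Design

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the fixed-budget guarantee of Alieva, Cutkosky and Das (2021) for best-arm identification in misspecified linear bandits with subgaussian noise. Their argument solves a convex program in each round and invokes a spectral rounding theorem. We keep their elimination scheme and replace its arm-selection subroutine: each round either samples the surviving arms uniformly or reuses one design, found by exchanging one arm at a time. This suffices because the effective dimension of the whole arm set is at least its rank minus one. We obtain the same error bound with the same constants, in polynomial time and without knowledge of the noise or misspecification levels. For $n$ arms of rank $r\le d$ we need a budget $T\ge 10r\log_2 n$, in place of $45d\log_2 n$.

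## 1. Introduction

In fixed-budget pure exploration, a player makes at most $T$ noisy measurements of $n$ arms and must then name the best one. When rewards are nearly linear in $d$ known features, this may be possible with far fewer than $n$ measurements. Alieva, Cutkosky and Das (2021), henceforth ACD, gave an efficient algorithm whose guarantee starts at a budget of order $d\log n$ and tolerates unknown noise and moderate misspecification.

The difficult step in their proof is to choose as few as $O(d)$ pulls that estimate every difference of surviving arms well. They bound a continuous relaxation by the theorem of Kiefer and Wolfowitz (1960), solve it approximately, and round the solution using Allen-Zhu et al. (2017). The rounding theorem rests in turn on a regret bound for matrix mirror descent. Applying it also requires a reduction from singular to invertible design matrices.

We replace all of this by two elementary facts.

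1. If an arm is poorly estimated, exchanging it for the least useful pull increases the determinant of the design. Repeating this gives a design whose prediction variances are controlled by the rank $r$ (Lemma 5).
2. The effective dimension $\tilde d$ is at least $r-1$ (Lemma 6). Hence this one design already meets the variance bound that ACD require in terms of $\tilde d$.

The proof, in Sections 3 and 4, uses only basic linear algebra and the Markov and Chernoff inequalities. It makes no divisibility assumptions on $n$ or $T$.

### 1.1. Related Work

Sequential halving and the counting argument in Lemma 3 are due to Karnin et al. (2013). The treatment of misspecification in Lemma 2 follows ACD, and the same use of Cauchy–Schwarz appears in Lattimore et al. (2020).

The exchange method goes back to Fedorov (1972) and was analyzed by Madan et al. (2019). The closest result to Lemma 5 is in Bhaskara et al. (2023, Lemmas 3.1 and 3.4), who also start from a greedy basis. The add-then-delete form of the calculation appears in Fampa and Lee (2026). We claim no novelty for that lemma and include its proof. Our contribution is to show that it is all the design theory the theorem needs.

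The only earlier proof we know of the full guarantee is that of ACD. Yang and Tan (2022) and Yavas and Tan (2023) obtain $\log d$ in place of $\log n$ in the exponent, for well-specified models and with a prefactor linear in $n$. They use Kiefer–Wolfowitz designs whose rounding can cost order $d^2$ pulls, so their results do not cover the budgets considered here.

## 2. Problem Setup and Notation

Let $\mathcal A=\{x_1,\dots,x_n\}\subset\mathbb R^d$ be a set of $n\ge2$ arms, spanning a subspace $E$ of dimension $r$. Arm $x_j$ has mean reward
$$y_j=\langle\theta,x_j\rangle+\gamma_j,\qquad |\gamma_j|\le\gamma_{\max}.$$
For the analysis, order the arms so that $y_1>y_2\ge\dots\ge y_n$, and put $\Delta_j=y_1-y_j$. A pull returns the mean plus a noise $\eta$ satisfying $\mathbb E e^{\lambda\eta}\le e^{\lambda^2\sigma^2/2}$ for all real $\lambda$, conditionally on the past. The player knows only $\mathcal A$ and $T$. We write
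$$N=T/\log_2 n,$$
which need not be an integer, and $[a]_+=\max\{a,0\}$.

For a positive semidefinite matrix $V$ with pseudoinverse $V^+$, set $\|u\|_{V^\ddagger}^2=u^\top V^+u$ if $u$ is in the range of $V$, and $\infty$ otherwise. Ordinary inverses and determinants are taken on $E$.

A *design* $Z=(z_1,\dots,z_M)$ is a list of arms, with repetitions allowed. Let $X$ be the matrix with rows $z_t^\top$, and let $V(Z)=X^\top X$. We use the usual least-squares identity
$$\|u\|^2_{V(Z)^\ddagger}=\min\{\|w\|_2^2: X^\top w=u\}.\tag{1}$$
When a solution exists, $w=XV(Z)^+u$ attains the minimum, since it is a solution orthogonal to $\ker X^\top$. For $S\subseteq\mathcal A$, define
$$f_S(Z)=\max_{x,x'\in S}\|x-x'\|^2_{V(Z)^\ddagger}.$$

For a probability distribution $\pi$ on $\mathcal A$, let $V(\pi)=\mathbb E_{x\sim\pi}\,xx^\top$. The *effective dimension* is $\tilde d=\tilde d(\mathcal A)$, where
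$$\tilde d(S)=\inf_{v\in\mathbb R^d}\ \inf_\pi\ \max_{x\in S}\|x-v\|^2_{V(\pi)^\ddagger}.$$
Finally, put
$$h_i=\min\Big\{i,\frac74\tilde d\Big\},\qquad 
\tilde H_2=\max_{2\le i\le n}\frac{h_i}{\big[\Delta_i-(2+2\sqrt{2h_i})\gamma_{\max}\big]_+^2}.$$
If a denominator vanishes, then $\tilde H_2=\infty$ and the bound below is vacuous.

## 3. Algorithm and Main Result

For a set $S$ of at least two arms, let $i(S)=\max\{2,\lceil |S|/4\rceil\}$. Thus
$$|S|\le 4i(S)\le |S|+7.\tag{2}$$
The subroutine GetArms is defined in Section 4.

> **Algorithm 1.** Start with $S=\mathcal A$. While $|S|>1$:
>
> 1. Pull the arms of $Z=\mathrm{GetArms}(S)$, obtaining a reward vector $Y$.
> 2. Compute $\hat\theta=V(Z)^+X^\top Y$ from these pulls.
> 3. Keep the $\lfloor |S|/2\rfloor$ arms of $S$ with the largest $\langle\hat\theta,x\rangle$, breaking ties arbitrarily.
>
> Return the remaining arm.

**Theorem 1.** *In the setting of Section 2, suppose $T\ge10r\log_2 n$. Algorithm 1 makes at most $T$ pulls, uses a number of arithmetic operations polynomial in $n,d,T$, and returns $x_1$ with probability at least*
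$$1-3\log_2(n)\exp\left(-\frac{T}{16\sigma^2\tilde H_2\log_2 n}\right).$$

**Relation to the original statement.** We have worked from the supplementary material of ACD. The bound is their Lemma 4 summed over rounds, with $h_i$ as in the proof of their Theorem 5. They assume $T\ge45d\log_2n$ and use $\min\{3i,7\tilde d/4\}$ when $4i>N$. Both differences weaken the statement.

Their $\tilde d$ is a single number serving every round, including the first, so we take it to be $\tilde d(\mathcal A)$. Their Lemma 11 also gives a bound in terms of $\tilde d(S)$ for an individual set $S$. Theorem 1 does not need that refinement, but we prove it in Appendix A.

Theorem 1 concerns our version of GetArms, and we do not reprove the correctness of the solver in theirs. The next two lemmas apply to either version, since they use only the condition
$$\max\{N,|Z|\}\,f_S(Z)\le 8h.\tag{3}$$
In both lemmas we condition on the history before a round, assume $x_1\in S$, and assume that (3) holds for some $h>0$. Set
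$$p_j(h)=\exp\left(-\frac{N\big[\Delta_j-(2+2\sqrt{2h})\gamma_{\max}\big]_+^2}{16h\sigma^2}\right),$$
which is nonincreasing in $j$.

**Lemma 2.** *Every $x_j\in S$ satisfies $\mathbb P\big[\langle\hat\theta,x_j\rangle\ge\langle\hat\theta,x_1\rangle\big]\le p_j(h)$.*

*Proof.* Let $u=x_j-x_1$ and $w=XV(Z)^+u$. By (1), (3) and Cauchy–Schwarz,
$$X^\top w=u,\qquad \|w\|_2^2\le 8h/N,\qquad \|w\|_1\le\sqrt{|Z|}\,\|w\|_2\le\sqrt{8h}.$$
Write $Y=X\theta+g+\eta$, where $\|g\|_\infty\le\gamma_{\max}$ and $\eta$ is the noise vector. Then
$$\langle\hat\theta,u\rangle=\langle w,Y\rangle=\langle\theta,u\rangle+\langle w,g\rangle+\langle w,\eta\rangle
\le-\Delta_j+(2+\sqrt{8h})\gamma_{\max}+\langle w,\eta\rangle.$$
The vector $w$ is fixed before the round. Hence $\langle w,\eta\rangle$ is subgaussian with variance proxy $8h\sigma^2/N$, and Chernoff's inequality gives the claim. ∎

**Lemma 3.** *The round eliminates $x_1$ with probability at most $3p_{i(S)}(h)$.*

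*Proof.* Write $s=|S|$ and $i=i(S)$. Form $B$ by deleting from $S$ its $i-1$ arms of smallest index, one of which is $x_1$. Each $x_j\in B$ has $j\ge i$. By Lemma 2, the expected number of arms in $B$ scoring at least as high as $x_1$ is at most $|B|\,p_i(h)$.

If $x_1$ is eliminated, every survivor scores at least as high as $x_1$, and at most $i-2$ survivors lie outside $B$. By (2), the number of survivors in $B$ is then at least
$$\frac{s-1}{2}-(i-2)\ \ge\ \frac{s-i+1}{3}=\frac{|B|}{3}>0.$$
Markov's inequality finishes the proof. ∎

*Proof of Theorem 1.* Theorem 4 below gives the budget, the cost of GetArms, and condition (3) with $h=h_{i(S)}$. The remaining computation is least squares and sorting. There are $\lfloor\log_2n\rfloor$ rounds, and in each of them $2\le i(S)\le n$. By Lemma 3, each round eliminates $x_1$ with probability at most $3\exp(-N/(16\sigma^2\tilde H_2))$. Sum over the rounds. ∎

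## 4. Choosing the Arms to Pull

Throughout this section $N\ge10r$. We compute one design $Z_*$ before making any pulls.

> **Algorithm 2 (Exchange).**
>
> 1. For $j=1,\dots,r$, let $b_j$ be an arm farthest from $\operatorname{span}(b_1,\dots,b_{j-1})$. Let $Z$ be $(b_1,\dots,b_r)$, padded with copies of $b_1$ to length $M=\lfloor N\rfloor$.
> 2. While some arm $x$ has $x^\top V(Z)^{-1}x>3r/(2N)$, append $x$ to $Z$. Then delete an entry $z$ minimizing $z^\top W^{-1}z$, where $W$ is the matrix $V(Z)$ of the enlarged list.
>
> Call the result $Z_*$, and set $D=Nf_{\mathcal A}(Z_*)$.

> **GetArms$(S)$.** Let $i=i(S)$. If $8i>D$, return $Z_*$. Otherwise return the *uniform design*, which lists each arm of $S$ exactly $\lceil N/(4i)\rceil$ times.

**Theorem 4.** *Suppose $N\ge10r$. For every $S\subseteq\mathcal A$ with $|S|\ge2$, GetArms satisfies (3) with $h=h_{i(S)}$. It uses polynomially many arithmetic operations, including the computation of $Z_*$. The designs used in any run of Algorithm 1 have total length at most $T$.*

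The proof rests on the two facts stated in the introduction.

**Lemma 5.** *Algorithm 2 stops after at most $4N\ln N$ exchanges, and $D\le6r$.*

*Proof.* Let $\rho=r/N\le1/10$. Appending $x$ multiplies the determinant by $1+x^\top V(Z)^{-1}x>1+3\rho/2$. Over the $M+1>N$ entries of the enlarged list, the numbers $z^\top W^{-1}z$ sum to $\operatorname{tr}(W^{-1}W)=r$. The deletion therefore multiplies the determinant by $1-z^\top W^{-1}z\ge1-\rho$. So each exchange gains a factor of at least
$$(1+3\rho/2)(1-\rho)\ge1+\rho/3\ge e^{\rho/4}.$$

Let $\delta_j$ be the distance of $b_j$ from $\operatorname{span}(b_1,\dots,b_{j-1})$. Initially $\det V(Z)\ge\prod_j\delta_j^2>0$. In the orthonormal Gram–Schmidt basis of $b_1,\dots,b_r$, the $j$th coordinate of every arm is at most $\delta_j$ in absolute value. The determinant of a positive semidefinite matrix is at most the product of its diagonal entries, so after each exchange $\det V(Z)\le N^r\prod_j\delta_j^2$. Hence there are at most $4r\ln N/\rho=4N\ln N$ exchanges.

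At termination every arm has $\|x\|^2_{V(Z_*)^\ddagger}\le3r/(2N)$. The triangle inequality gives $D\le6r$. ∎

**Lemma 6.** *We have $\tilde d\ge r-1$ and $D\le12\tilde d$.*

*Proof.* Fix $v$ and $\pi$ for which $\max_{x\in\mathcal A}\|x-v\|^2_{V(\pi)^\ddagger}$ is finite. The range of $V(\pi)$ contains the support of $\pi$ and every $x-v$. It therefore contains $v$ and all the arms, and so equals $E$.

Choose coordinates on $E$ in which $V(\pi)=I$, and let $P$ be the orthogonal projection onto $v^\perp$ in these coordinates. Then
$$\max_{x\in\mathcal A}\|x-v\|_2^2\ \ge\ \mathbb E_{x\sim\pi}\|Px\|_2^2=\operatorname{tr}P\ \ge\ r-1.$$
This proves $\tilde d\ge r-1$. For $r\ge2$, Lemma 5 now gives $D\le6r\le12(r-1)\le12\tilde d$.

For $r=1$, regard the arms as scalars with diameter $\ell$. Since $V(\pi)\le b_1^2$ for every $\pi$, we have $\tilde d\ge\ell^2/(4b_1^2)$. Algorithm 2 starts with $M$ copies of $b_1$ and makes no exchange, because $1/M\le3/(2N)$. Thus $D=N\ell^2/(Mb_1^2)\le6\tilde d$. ∎

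*Proof of Theorem 4.* Lemma 5 gives the running time. Write $i=i(S)$.

The design $Z_*$ has length at most $N$, so for it the left side of (3) is at most $D$. For the uniform design, put $q=\lceil N/(4i)\rceil$. We can represent $x-x'$ by placing weight $1/q$ on each copy of $x$ and $-1/q$ on each copy of $x'$. By (1), $f_S(Z)\le2/q$. Since $\max\{N,|Z|\}\le4iq$, the left side of (3) is at most $8i$. GetArms picks the smaller of these two bounds, and by Lemma 6
$$\min\{8i,D\}\le\min\{8i,14\tilde d\}=8h_i.$$

It remains to count pulls. If no round is uniform, there are at most $N\log_2n=T$. Otherwise the last round is uniform, because $i(S)$ never increases. A uniform round with $s$ arms has $s\le4i\le D/2\le3r$. Since $s$ at least halves each time, these sizes sum to at most $6r$.

Such a round costs at most $sN/(4i)+s\le N+s$. The last round has $s\le3$ and $i=2$, so it costs at most $3N/8+s$. The total is therefore at most
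$$N\log_2n-\tfrac58N+6r\le T,$$
using $N\ge10r$. ∎

This completes the proof of Theorem 1.

## 5. Conclusion

The guarantee of ACD follows from uniform sampling together with one design of large determinant. Because $\tilde d\ge r-1$, the bound in terms of the effective dimension of the arm set needs neither a convex relaxation nor spectral rounding.

## A. A Set-Dependent Version of Section 4

This appendix is not used in Theorem 1. It shows that, under the budget assumption of ACD, each round can use $\tilde d(S)$ in place of $\tilde d$. Here we do use their convex program, but we still avoid the imported rounding theorem. The following lemma is the lower-barrier argument of Batson et al. (2009), with fixed parameters.

**Lemma 7.** *Suppose $V(\pi)$ is invertible on $E$. For every $M\ge1$, one can greedily choose a design $Z$ of length $M$ with $V(Z)\succeq\frac12(M-3r)V(\pi)$.*

*Proof.* Choose coordinates with $V(\pi)=I$. We pick $z_1,z_2,\dots$ so that
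$$W_t=\sum_{k\le t}z_kz_k^\top+\frac{3r-t}{2}I$$
is positive definite and $\operatorname{tr}W_t^{-1}\le2/3$. This holds at $t=0$, and at $t=M$ it proves the lemma.

Suppose it holds at $t$. All eigenvalues of $W_t$ are at least $3/2$, so $B=(W_t-I/2)^{-1}$ is positive definite. Comparing eigenvalues gives
$$\operatorname{tr}B\le\tfrac32\operatorname{tr}W_t^{-1}\le1,\qquad \operatorname{tr}B-\operatorname{tr}W_t^{-1}\le\tfrac12\operatorname{tr}B^2.$$
For $z\sim\pi$ we have $\mathbb E\,z^\top B^2z=\operatorname{tr}B^2$ and $\mathbb E(1+z^\top Bz)\le2$. So some arm $z$ satisfies $z^\top B^2z/(1+z^\top Bz)\ge\frac12\operatorname{tr}B^2$. Take it as $z_{t+1}$. Then $W_{t+1}=B^{-1}+zz^\top$ is positive definite, and the Sherman–Morrison formula gives
$$\operatorname{tr}W_{t+1}^{-1}=\operatorname{tr}B-\frac{z^\top B^2z}{1+z^\top Bz}\le\operatorname{tr}W_t^{-1}.\qquad∎$$

**Proposition 8.** *Suppose $T\ge45r\log_2n$. At the cost of approximately solving one convex program per round, GetArms can be modified so that (3), and hence Lemma 3, holds with $h=\min\{i(S),\frac74\tilde d(S)\}$. Algorithm 1 still makes at most $T$ pulls.*

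*Proof.* By the triangle inequality, the convex function
$$F(\pi)=\max_{x,x'\in S}\|x-x'\|^2_{V(\pi)^\ddagger}$$
has infimum at most $4\tilde d(S)$. Take a distribution within a factor $7/6$ of the infimum, and mix in the uniform distribution on $\mathcal A$ with weight $1/8$. The resulting $\pi$ has $V(\pi)$ invertible and $F(\pi)\le\frac{16}{3}\tilde d(S)$.

Apply Lemma 7 with $M=\lfloor N\rfloor-6r$ to obtain a design $Z_S$. Since $\frac12(M-3r)\ge\frac12(N-10r)\ge\frac7{18}N$,
$$Nf_S(Z_S)\le\frac{18}{7}\cdot\frac{16}{3}\,\tilde d(S)\le14\tilde d(S).$$
Use $Z_S$ when $Nf_S(Z_S)\le\min\{8i(S),D\}$, and otherwise follow the rule of Section 4. This gives (3) with the stated $h$.

For the budget, only uniform rounds can exceed $N$ pulls, and their sizes still sum to at most $6r$. If any round is uniform, then the last round has $8i(S)\le D$, so it is either uniform or uses $Z_S$. In the first case the count in Theorem 4 applies unchanged. In the second, the last round makes at most $N-6r$ pulls, which offsets the excess. ∎
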